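# A Short Proof of the No-stopover Criterion for Zone Tariffs with Short-distance Tickets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many operators sell a short-distance ticket alongside their zone tariff, and passengers may then save money by splitting a journey. Schöbel and Urban characterized, by four conditions, the prices for which this is impossible in every network. In their setting, prices increase with the number of zones, a zone is counted at every entry, and a connection may cross zones in which it has no station.

In this paper, we give a short proof of their theorem in the same setting. It rests on one example network and one chain of inequalities, and it shows that the four conditions amount to a single inequality. The fourth condition follows from the first. Given the first, the other two reduce to an explicit lower bound on the short-distance price.

## 1 Introduction

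In a zone tariff, a journey is priced by the number of zones it traverses. This is hard on passengers who travel a few stops across a zone border, so operators often add a ticket for short journeys at a fixed price. The new ticket can undercut the tariff it supplements, since a passenger may use it for just one part of a longer journey.

Schöbel and Urban [SU20, SU22] describe the consistency of fares by two properties:

- **No-stopover property:** Paying separately for the parts of a journey is never cheaper than paying for the whole.
- **No-elongation property:** Paying for a journey that contains the intended one is never cheaper than paying for the intended one.

Their article [SU22] treats many tariffs and does not name a main theorem. Our subject is its concluding theorem, Theorem 57, which has its most involved proof. For an increasing price function, this theorem characterizes when a zone tariff with a short-distance ticket has the no-stopover property in every network. Necessity is shown there with four counterexamples, which have to be adapted if there is no bound on the length of a short journey. Sufficiency is shown by distinguishing which of three paths are short and which price each receives. Some of these cases are deferred to the thesis [Urb20].

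We avoid this case analysis. The worst case for the operator is always the same: both parts of a journey are short, but the whole journey is not. A single network realizes this case for all numbers of zones, and a single estimate shows that no other case is worse. The network extends the second counterexample of [SU22], and the estimate extends their argument for the basic zone tariff. The new observation is that these two suffice. We know of no proof of Theorem 57 other than that of [SU22] and [Urb20]. Our comparisons and statement numbers refer to the arXiv version of [SU22]; we have not consulted the journal text or the thesis.

Two other results of [SU22] are central to the cheapest ticket problem: the reduction to standard tickets, and NP-completeness when each zone is counted only once. We include complete proofs of both, but do not claim that these improve on the best known ones. Distance tariffs, metropolitan zones, overlap areas and the routing algorithms of [SU22] are not treated here.

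The design of zone tariffs is studied in [HS04] and, with the two properties above as constraints, in [SU25]. Routing under general fare rules is the topic of [ELB22], and [Li26] computes routes with split tickets. The hardness of single counting was shown in [BBH+16] in the context of overflight costs. It is a form of the minimum-color path problem [YVJ05], for which Eiben and Kanj [EK20] give a reduction from Vertex Cover.

**Table 1:** Results of [SU22] and their proofs in this paper.

| Result | In [SU22] | Here | Proof |
|---|---|---|---|
| standard tickets are cheapest | Theorem 6 | Theorem 3 | as in [SU22] |
| hardness for single counting | Theorem 44, Corollary 45 | Theorem 6, Corollary 7 | variant of [EK20] |
| zone tariff with a short-distance ticket | Theorem 57 | Theorems 9 and 10 | new |

We introduce the model in Section 2 and zone tariffs in Section 3. Section 4 contains the main proof, which needs only the definitions of Sections 2 and 3.1. Section 5 concludes, and Table 1 gives an overview.

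## 2 Fare Structures in Public Transport

We use the model of [SU22]. A *public transport network (PTN)* is a finite, simple, connected, undirected graph with positive edge lengths. Its nodes are stations, apart from the virtual nodes introduced in Section 3.1. A path may repeat nodes. We write $\mathcal W$ for the set of paths that start and end at stations, and $W_1+W_2$ for the concatenation of two paths. Throughout, *increasing* means non-decreasing.

**Definition 1.** A *fare structure* is a map $p\colon\mathcal W\to\mathbb R_{\ge0}$. A *ticket* of a path $W$ is a sequence $(H_1,\dots,H_t)$ in $\mathcal W$ such that $W=W_1+\dots+W_t$, where each $W_j\in\mathcal W$ is a subpath of $H_j$. It costs $\sum_j p(H_j)$. The ticket $(W)$ is the *standard ticket* of $W$.

The *cheapest ticket problem* asks for a ticket of minimum price among the tickets of all paths between two given stations.

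**Definition 2.** A fare structure $p$ has

- the *no-stopover property* if $p(W_1+W_2)\le p(W_1)+p(W_2)$ for all $W_1,W_2\in\mathcal W$ such that $W_1$ ends where $W_2$ starts,
- the *no-elongation property* if $p(W)\le p(H)$ for all $W,H\in\mathcal W$ such that $W$ is a subpath of $H$.

**Theorem 3** ([SU22, Theorem 6])**.** *If $p$ has both properties of Definition 2, then no ticket of a path is cheaper than its standard ticket. Hence a cheapest standard ticket between two stations solves the cheapest ticket problem.*

*Proof.* In the notation of Definition 1, the two properties give $p(W)\le\sum_j p(W_j)\le\sum_j p(H_j)$. ∎

In [SU22], the no-elongation property is stated only for removing the last node of a path. This is equivalent to Definition 2 if prices do not depend on the direction of travel, as is the case for all tariffs below. In general, Theorem 3 needs the two-sided version.

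**Example 4.** On a line with stations $x_1,x_2,x_3$, charge $2$ for every path that starts at $x_2$ and $1$ for every other path. The no-stopover property holds, and removing the last node never changes a price. Nevertheless, a passenger traveling along $(x_2,x_3)$ saves money by paying for $(x_1,x_2,x_3)$.

## 3 Zone-based Fare Structures

### 3.1 Basic Zone Tariff

Let the nodes of the PTN be partitioned into *zones*. If a connection between two stations crosses a zone without having a station in it, the connection is subdivided by a *virtual node* in that zone. Virtual nodes are not stations.

For a path $W$, let $z(W)$ be one plus the number of its edges whose ends lie in different zones, counted with multiplicity. Thus a zone is counted again whenever it is re-entered. Since the numbers of border crossings add up,

$$z(W_1+W_2)=z(W_1)+z(W_2)-1. \tag{1}$$

**Definition 5.** A *price function* is a map $P\colon\mathbb N_{\ge1}\to\mathbb R_{\ge0}$. The corresponding *basic zone tariff* charges $P(z(W))$ for the path $W$.

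### 3.2 Zone Tariff with Single Counting

Let $\bar z(W)$ be the number of different zones that $W$ meets. The *zone tariff with single counting* charges $P(\bar z(W))$. Given a PTN with zones, stations $x,y$ and an integer $r$, the problem *Minimum-Zone Path* (MZP) asks whether some $x$-$y$-path $W$ has $\bar z(W)\le r$.

We reduce from Vertex Cover, which is NP-complete [Kar72]: given a graph $G$ and an integer $k$, decide whether at most $k$ vertices meet all edges of $G$. The construction is that of [EK20, Theorem 3.1] without the connecting nodes between the gadgets.

**Theorem 6** ([BBH+16], [SU22, Theorem 44])**.** *MZP is NP-complete, even without virtual nodes.*

*Proof.* Removing cycles from a path adds no zones, so MZP is in NP.

Let $G$ have edges $e_1,\dots,e_m$, viewed as sets of two vertices. Put $e_0=e_{m+1}=\{*\}$ for a new symbol $*$. For $0\le i\le m+1$, layer $i$ of the PTN consists of the stations $(i,u)$ with $u\in e_i$. Join any two stations in consecutive layers, and put $(i,u)$ into the zone with label $u$. Let $x=(0,*)$ and $y=(m+1,*)$.

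Every $x$-$y$-path meets every layer, so its labels other than $*$ form a vertex cover of $G$. Conversely, given a vertex cover $C$, choosing in each layer a station with label in $C\cup\{*\}$ yields an $x$-$y$-path. Hence $G$ has a vertex cover of size at most $k$ if and only if some $x$-$y$-path meets at most $k+1$ zones. ∎

**Corollary 7** ([SU22, Corollary 45])**.** *With single counting, the cheapest ticket problem is NP-hard already for the strictly increasing price function $P(k)=k$, for which the no-stopover property holds.*

*Proof.* The function $\bar z$ is subadditive under concatenation and does not increase when passing to a subpath. By Theorem 3, a cheapest ticket from $x$ to $y$ therefore costs the minimum of $\bar z(W)$ over all $x$-$y$-paths $W$. Theorem 6 gives the claim. ∎

## 4 Basic Zone Tariff Combined with a Short-distance Tariff

Let $l(W)$ be the length of a path $W$, and let $s(W)$ be its number of visits to stations, not counting the start. As in the proof of [SU22, Theorem 57], virtual nodes do not contribute to $s(W)$.

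Fix bounds $S_{\max}\in\mathbb N_{\ge1}\cup\{\infty\}$ and $L_{\max}\in\mathbb R_{>0}\cup\{\infty\}$, at least one of which is finite. A path $W$ is *short* if $s(W)\le S_{\max}$ and $l(W)\le L_{\max}$.

**Definition 8.** For a price function $P$ and a short-distance price $P_S\in\mathbb R_{\ge0}$, put

$$Q(k):=\min\{P(k),P_S\}.$$

On a PTN with zones, the induced *zone tariff with short-distance ticket (ZSD)* is

$$p(W):=\begin{cases}Q(z(W))&\text{if $W$ is short,}\\ P(z(W))&\text{otherwise.}\end{cases}$$

Whether or not $W$ is short, we have

$$Q(z(W))\le p(W)\le P(z(W)). \tag{2}$$

By *all induced ZSDs* we mean those obtained on all PTNs with zones, for fixed $S_{\max}$, $L_{\max}$, $P$ and $P_S$.

### 4.1 The No-stopover Property

**Theorem 9.** *Let $S_{\max}$, $L_{\max}$, $P_S$ and an arbitrary price function $P$ be given. All induced ZSDs have the no-stopover property if and only if*

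$$P(a+b-1)\le Q(a)+Q(b)\qquad\text{for all }a,b\in\mathbb N_{\ge1}. \tag{3}$$

*Proof.* Suppose first that all induced ZSDs have the property, and fix $a,b\ge1$. Put $\sigma=S_{\max}$ and $\lambda=L_{\max}$, replacing an infinite value by $1$. Take a line with stations $x_0,\dots,x_{2\sigma}$ at consecutive distances $\lambda/\sigma$. Let it run through $a+b-1$ different zones, with $a-1$ borders between $x_0$ and $x_1$ and $b-1$ borders between $x_{2\sigma-1}$ and $x_{2\sigma}$. Zones without a station receive a virtual node.

The halves $W_1$ from $x_0$ to $x_\sigma$ and $W_2$ from $x_\sigma$ to $x_{2\sigma}$ each have $s=\sigma$ and $l=\lambda$. They are therefore short and cost $Q(a)$ and $Q(b)$. The whole line has $s=2\sigma$ and $l=2\lambda$, so it exceeds a finite bound and costs $P(a+b-1)$. The no-stopover property for $W_1+W_2$ is now exactly (3).

Conversely, suppose that (3) holds. Let $W=W_1+W_2$ be a path in any PTN, and put $a=z(W_1)$ and $b=z(W_2)$. Then

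$$p(W)\overset{(1),(2)}{\le}P(a+b-1)\overset{(3)}{\le}Q(a)+Q(b)\overset{(2)}{\le}p(W_1)+p(W_2).\qquad∎$$

The theorem of Schöbel and Urban is inequality (3) with the minima written out.

**Theorem 10** ([SU22, Theorem 57])**.** *Let $S_{\max}$, $L_{\max}$, $P_S$ and an increasing price function $P$ be given. Set $P(0):=0$, and let $K\ge0$ be an integer with $P(K)\le P_S<P(K+1)$. All induced ZSDs have the no-stopover property if and only if the following conditions hold:*

1. *$P(k)\le P(i)+P(k-i+1)$ for $1\le i\le k$;*
2. *$P(k)\le 2P_S$ for $k\ge 2K+1$;*
3. *$P(k)\le P(i)+P_S$ for $k\ge K+1$ and $1\le i\le k-K$;*
4. *if $S_{\max}>1$, then $P_S\le P(i)+P(k-i+1)$ for $K+1\le k\le 2K-1$ and $k-K+1\le i\le K$.*

*Moreover, condition 4 follows from condition 1.*

*Proof.* By Theorem 9, it suffices to compare the conditions with (3). Write $i=a$ and $k=a+b-1$.

Since $Q\le P$ and $Q\le P_S$, inequality (3) implies conditions 1–3. Condition 1 implies condition 4 because $P_S<P(K+1)\le P(k)$ for $k\ge K+1$.

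Conversely, $Q(j)$ equals $P(j)$ for $j\le K$ and $P_S$ for $j>K$. By symmetry, let $a\le b$. Then (3) is an instance of

- condition 1 if $b\le K$,
- condition 2 if $a>K$, since then $k\ge2K+1$,
- condition 3 if $a\le K<b$, since then $k\ge K+1$ and $i\le k-K$. ∎

It makes no difference whether tickets may also be split at virtual nodes. The chain of inequalities in Theorem 9 holds for any splitting node, and the example splits at a station.

It does matter that virtual nodes are allowed and are not counted as stations. Without them, take $S_{\max}=1$, $P(k)=k$ and $P_S=2$. A short path then traverses at most two zones, so the ZSD is the basic zone tariff. It has the no-stopover property by (1), although condition 2 fails. Theorem 10 thus needs this convention, whichever proof is used.

### 4.2 Consequences

For increasing prices, the admissible values of $P_S$ can be given explicitly.

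**Corollary 11.** *Let $P$ be increasing and put $\bar P:=\sup_k P(k)$. All induced ZSDs have the no-stopover property if and only if condition 1 of Theorem 10 holds and*

$$P_S\ \ge\ \max\bigl\{\bar P/2,\ \bar P-P(1)\bigr\}. \tag{4}$$

*In particular, no value of $P_S$ is admissible if $P$ is unbounded.*

*Proof.* Inequality (4) says that $P(k)\le Q(1)+P_S$ for all $k$. This follows from (3) with $a=1$ and $b=k$, and condition 1 follows from (3) since $Q\le P$.

Conversely, $Q(a)+Q(b)$ either equals $P(a)+P(b)$, or one summand is $P_S$ and the other is at least $Q(1)$. Inequality (3) follows from condition 1 in the first case and from (4) in the second. Theorem 9 completes the proof. ∎

**Example 12.** Let $P(k)=\min\{k+1,5\}$, which satisfies condition 1. Then (4) reads $P_S\ge3$. To rule out profitable splitting in every network, the short-distance ticket must cost at least as much as a ticket for two zones, whatever the bounds $S_{\max}$ and $L_{\max}$ are.

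The criterion also tells us when standard tickets suffice.

**Corollary 13.** *If $P$ is increasing and (3) holds, then in every induced ZSD the standard ticket of a path is a cheapest ticket of that path.*

*Proof.* A subpath of a path $H$ traverses at most $z(H)$ zones, and it is short if $H$ is short. Since $P$ and $Q$ are increasing and $Q\le P$, the no-elongation property holds. Now apply Theorems 9 and 3. ∎

The proof of Theorem 9 covers two further situations. First, it is valid for $P_S=\infty$, where $Q=P$. This gives the criterion for the basic zone tariff in [SU22, Theorem 17].

Second, if $P$ is increasing, the proof is valid with $\bar z$ in place of $z$. The example line never re-enters a zone, and $\bar z(W_1+W_2)\le\bar z(W_1)+\bar z(W_2)-1$ because the two parts share a zone. For $P_S=\infty$, this is [SU22, Theorem 41]. For finite $P_S$, it extends the criterion to single counting.

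## 5 Conclusion

We have shown that a basic zone tariff with a short-distance ticket has the no-stopover property in every network, virtual nodes allowed, exactly when two discounted parts never cost less than the undiscounted whole. This gives a short proof of the four-condition theorem of Schöbel and Urban and, for increasing prices, an explicit threshold for the short-distance price.

The threshold is a worst case over all networks. In a particular network, short paths may cross only a few zones, and lower prices may be admissible. A natural next step is to include such network-specific bounds on $P_S$ in the design models of [SU25].

## References

[BBH+16] M. Blanco, R. Borndörfer, N.-D. Hoang, A. Kaier, T. Schlechte, and S. Schlobach. *The shortest path problem with crossing costs.* ZIB-Report 16-70, Zuse Institute Berlin, 2016.

[EK20] E. Eiben and I. Kanj. *A colored path problem and its applications.* ACM Transactions on Algorithms 16(4), 2020. The theorem number refers to the preprint *How to navigate through obstacles?*, arXiv:1712.04043.

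[ELB22] R. Euler, N. Lindner, and R. Borndörfer. *Price optimal routing in public transportation.* arXiv:2204.01326, 2022.

[HS04] H. W. Hamacher and A. Schöbel. *Design of zone tariff systems in public transportation.* Operations Research 52(6), 2004.

[Kar72] R. M. Karp. *Reducibility among combinatorial problems.* In: Complexity of Computer Computations, Plenum Press, 1972, 85–103.

[Li26] T. Li. *LegalFarePlan: A label-setting framework for fare-transparent urban rail route planning under non-additive fare rules.* arXiv:2607.09755, 2026.

[SU20] A. Schöbel and R. Urban. *Cheapest paths in public transport: Properties and algorithms.* ATMOS 2020, OASIcs 85, Article 13.

[SU22] A. Schöbel and R. Urban. *The cheapest ticket problem in public transport.* Transportation Science 56(6), 2022, 1432–1451. Statement numbers refer to arXiv:2106.10521.

[SU25] A. Schöbel and R. Urban. *Fare structure design in public transport.* arXiv:2502.08228, 2025.

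[Urb20] R. Urban. Master's thesis, Technische Universität Kaiserslautern, 2020. Cited after [SU22].

[YVJ05] S. Yuan, S. Varma, and J. P. Jue. *Minimum-color path problems for reliability in mesh networks.* Proceedings of IEEE INFOCOM, 2005.
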